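# Maximum Flow and Bipartite Matching with $n^{\varepsilon}$ Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SLEEPING-CONGEST model, the energy complexity of an algorithm is the largest number of rounds in which a node is awake. Dufoulon, Pandurangan, and Robinson recently proved polynomial energy lower bounds for several graph problems, and left minimum cut and maximum matching open.

We show that, for every constant $\varepsilon>0$, a maximum matching of a bipartite network can be computed with $O(n^{\varepsilon})$ energy. The same bound holds for the exact maximum $s$-$t$ flow value and a minimum $s$-$t$ cut in directed networks with polynomially bounded integer capacities. The algorithms are randomized, succeed with high probability, and take polynomially many rounds. Thus these problems have no polynomial energy lower bound, although they require $\tilde\Omega(\sqrt n)$ rounds even on networks of small diameter.

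Our main contribution is a reduction from maximum flow to smaller maximum flow instances in which every node takes part in only a few of the smaller instances. We also observe that known results give polylogarithmic energy for global minimum cut in undirected networks. Matching in non-bipartite graphs remains open.

## 1 Introduction

The sleeping model [CGP20] lets a node switch off until a round of its choice and charges it only for the rounds in which it is awake. This can save a great deal. Minimum spanning trees [AMP24] and undirected shortest paths [GT24] need polynomially many rounds, but only polylogarithmic energy.

Dufoulon, Pandurangan, and Robinson [DPR26] showed that such savings are not always available. Their cut-based framework gives polynomial energy lower bounds for diameter, triangle listing, minimum vertex cover, and other problems. They close by naming minimum cut and maximum matching as problems whose energy complexity is not understood.

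Matching and directed flow are natural candidates for a lower bound. Augmenting paths, blocking flows, and interior point methods all make polynomially many passes over the graph. Almost-linear-time sequential algorithms [CKL+22, Wic26] avoid repeated passes by accessing the graph at unpredictable places. This does not transfer directly to the sleeping model, since a sleeping node cannot be woken when it turns out to be needed.

We show that these problems nevertheless need less than any fixed power of $n$ in energy.

### 1.1 Our Contributions

> **Theorem 5 and Corollary 6 (informal; see Sections 3.3 and 4).** For every constant $\varepsilon>0$, the following can be computed with high probability, with $O(n^\varepsilon)$ worst-case energy and polynomially many rounds:
> - a maximum matching of a bipartite network;
> - the exact maximum flow value and a minimum $s$-$t$ cut of a directed network with polynomially bounded integer capacities.

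For general capacities we also compute a feasible flow whose value is within $1/n$ of the maximum. That flow may be fractional. The degree of the polynomial bounding the number of rounds depends on $\varepsilon$.

| Problem | Previous energy bound | Our result | Reference |
|---|---|---|---|
| Bipartite maximum matching | $O(n\log n)$ [AKO18] | $O(n^\varepsilon)$ | Corollary 6 |
| Directed maximum flow value, minimum $s$-$t$ cut | $n^{1/2+o(1)}(\sqrt n+D)$ [dV23] | $O(n^\varepsilon)$ | Theorem 5 |
| Undirected global minimum cut | $\tilde O(\sqrt n+D)$ [DEMN21] | $\mathrm{polylog}\,n$ | Corollary 8 |

*Table 1. Here $D$ is the diameter. The previous bounds are round complexities; we know of no better energy bounds in the literature. All three rows have $\tilde\Omega(\sqrt n)$ round lower bounds [AKO18, DHK+11]. The last row follows directly from [GZ22].*

The main technical result is a recursion with a small load on every node.

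> **Lemma 1 (informal; see Section 3.1).** On a nearly acyclic network, maximum flow can be approximated within a polylogarithmic factor using flow computations on subgraphs that are smaller by a factor of about $A$. Each node takes part in far fewer than $A$ of them. All other work is on still smaller subgraphs or is cheap.

There are two challenges. First, the relevant small subgraph must be found without waking a node at every step of a search. We find it in a pass along the topological order, in which each block of vertices is visited only polylogarithmically often.

Second, the subgraphs must have nearly linear total size. We choose them with a potential function that learns where a small cut could lie, and we bound the number of steps by an entropy argument.

## 2 Preliminaries

### 2.1 Distributed Computing Model

The network is a connected $n$-node graph. Nodes have distinct $O(\log n)$-bit IDs and private randomness, and they know a polynomial upper bound $N$ on $n$. In each synchronous round, $O(\log n)$ bits can cross each edge in each direction. "With high probability" (w.h.p.) means with probability $1-N^{-c}$ for any desired constant $c$.

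Each edge carries two opposite *arcs*, whose capacities $c(\cdot)\ge0$ are known to both ends. Arcs of capacity zero are ignored in statements about flows, but their edges can be used for communication.

An instance has either terminals $s,t$, or a supply vector $a$ and a demand vector $b$. In the second form, the cut $X$ has value
$$\mathrm{val}(X)=a(V\setminus X)+c(X,V\setminus X)+b(X).$$
To convert this form to the first, attach two copies of a spanning tree with sufficiently large capacities. One copy leads from $s$ to the supplies, and the other from the demands to $t$.

We write $|f|$ for the value of a flow, $\mathrm{opt}$ for the maximum value, and $|a|$ for the sum of a vector. A flow has *congestion* $\lambda$ if it is feasible after all capacities, supplies, and demands are multiplied by $\lambda$.

### 2.2 Sleeping Model

All nodes start awake and know the round number. An awake node may go to sleep until a round that it specifies, and messages sent to it in the meantime are lost. The *energy* of an algorithm is the maximum number of awake rounds of a node.

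**Virtual networks.** In a virtual network of *width* $\mu$, each node hosts at most $\mu$ vertices. Two vertices are adjacent if their hosts are equal or adjacent. Simulating such a network multiplies energy by $O(\mu^3)$.

**Parameters.** Fix a small constant $\delta$ with $1/\delta$ an integer, assume that $N$ is large, and put
$$\beta=\lceil N^{\delta^5}\rceil,\qquad A=\beta^{1/\delta^3}\approx N^{\delta^2},\qquad B=\beta^{1/\delta^4}\approx N^{\delta}.$$
The degrees in $\mathrm{poly}(\cdot)$ and the constants in exponents do not depend on $\delta$, unless written $O_\delta$. Other constants may depend on $\delta$, as may the powers of $\log N$ hidden by $\tilde O$ and $\tilde\Omega$. Every flow instance below has $O(N)$ vertices and $m=O(N^2)$ arcs.

**Scheduling and precision.** Every routine is padded to a fixed duration, so vertices that do not take part can sleep through it. A routine called on a vertex set runs separately in each connected component. A node that exceeds its energy bound, which happens only after a failure, stops.

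Real numbers are stored with $O(\log^2N)$ bits. The resulting errors are $N^{-\omega(1)}$, and every estimate that involves them has polynomial slack. Integer flows are computed exactly.

### 2.3 Basic Facts

**Fact 2.1 (Aggregation [BM21, AMP24]).** Given a subgraph, its components can build rooted spanning trees, with known parents and depths, using $O(\log N)$ energy and polynomially many rounds. A broadcast or convergecast in these trees then takes $O(1)$ energy.

In particular, sums and weighted quantiles (by binary search) cost $\tilde O(1)$ energy.

**Fact 2.2 (Sweep; cf. [BM21, DMP23]).** Suppose vertices have labels bounded by $N^{O_\delta(1)}$. With $O(\log N)$ energy, each vertex can receive a message from every neighbor of smaller label and then send a message to every neighbor of larger label.

*Proof.* Make the labels the leaves of a binary tree, and assign rounds to the tree nodes in in-order. A vertex is awake at its leaf and at the ancestors of its leaf. Two neighbors meet at their lowest common ancestor, which is scheduled between their leaves. ∎

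For a flow in a DAG with known topological labels, one sweep can *trim* it. That is, it removes given amounts at the sources (or sinks) together with the corresponding flow. Trimming preserves integrality.

A *route* in $G$ is a flow in such a DAG whose vertices are copies of vertices of $G$. Each arc of the DAG is a copy of an arc of $G$ or joins two copies of one vertex. A route defines a measure on walks in $G$: a walk enters where flow enters, and at each vertex it continues or exits in proportion to the flow. Routes can be added. They can also be concatenated when the end measure of one is the start measure of the next.

**Fact 2.3 (Routes).** For a route of width $\mathrm{poly}(A)$, each of the following takes $\mathrm{poly}(A)$ energy.

1. Multiply the mass of every walk from $u$ to $v$ by $x(u)x'(v)$, for given $x,x':V\to[0,1]$.
2. Give each vertex the mean of a number held by the other end of its walks, or $\mathrm{poly}(A)$ words held by a random other end.
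3. Send polynomially many tokens along independent random walks, producing an integer flow.

*Proof.* For (1), two sweeps give each vertex the mean of $x$ over the walks reaching it and the mean of $x'$ over the walks leaving it. Multiply the flow on each arc by the first mean at its tail and the second mean at its head. The same sweeps give the means in (2). To sample, each vertex copies the data of a predecessor, or takes its own, in proportion to the entering amounts. For (3), a sweep forwards token counts. ∎

**Fact 2.4 (Online gradient descent [Zin03]).** Let $y$ range over a product of intervals of length at most $\Lambda$, and let $|g_j(v)|\le\gamma(v)$ for $j\le J$. Obtain $y_{j+1}(v)$ by projecting $y_j(v)-\Lambda g_j(v)/(\gamma(v)\sqrt J)$ onto its interval. Then, for every $y$,
$$\frac1J\sum_j\langle g_j,y_j-y\rangle\le\frac{\Lambda|\gamma|}{\sqrt J}.$$

### 2.4 Additional Related Work

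Low-energy algorithms for undirected distances appear in [DH22, GT24]. They rely on undirected neighborhood covers.

Several ideas that we use come from other models.

- Haeupler, Jiang, and Saranurak [HJS26] reduce exact maximum flow to approximate maximum flow on DAGs. Section 3.2 adapts their construction of copies and hubs to the sleeping model. It uses the cut-matching game [KRV09] in its directed form [Lou10].
- Our potential function resembles cutting plane methods that discard slack constraints [AV95]. Cutting planes were used for the communication complexity of matching in [BBE+22].
- The entropy potential in Lemma 12 comes from [KKOV07], and that lemma is related to the analysis of parallel greedy spanners [HHT23].
- Placing small sinks on all vertices to keep a flow local is standard [OZ14], as is rounding by Euler tours [Coh95].

## 3 A Recursive Framework for Low-Energy Flow Computation

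We construct a recursive procedure $\mathsf{Solve}$. Its input is an instance with integer data bounded by $N^{O(1)}$. It returns, w.h.p., an exact minimum cut and a feasible integer flow of value at least $\mathrm{opt}-N^3$. Let $S(n)$ be its energy on networks with at most $n$ vertices. For $n\le B$ we gather each component at a root, so $S(n)=O(B^2)$.

### 3.1 Nearly Acyclic Networks

A network is *ordered* if its vertices have labels bounded by $N^{O_\delta(1)}$ and its arcs are of two kinds. *Forward* arcs lead to larger labels. The remaining arcs form a set $E$ of *extra* arcs.

**Lemma 1 (Flow or Cut).** Let $G$ be a connected ordered network with $n$ vertices and terminals $s,t$. Let $F>0$ satisfy $c(E)\le AF$. W.h.p., one can find either an $s$-$t$ cut of capacity $\tilde O(F)$, or a feasible $s$-$t$ route of value $\tilde\Omega(F)$ and width $O(A)$. The energy is
$$Q(n)=\tilde O(\beta)\,S\big(\tilde O(n/A)\big)+\tilde O(A)\,S\big(\lceil n/B\rceil\big)+\mathrm{poly}(B).$$

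**Overview of the Proof of Lemma 1.** The details are in Appendix A. Give each vertex a weight of at least $AF/n$. To *test* a cut, we try to send $F$ units across it, using the weights as supplies on one side and as demands on the other. Such a flow only needs to pass through about $n/A$ vertices before it is absorbed. The test either finds this flow or finds a small cut nearby.

To locate those vertices, we process blocks of the topological order one after another. Arcs entering a block request doubling amounts of flow. An exact computation on the small set explored so far decides which requests can be supplied, and a recursive call explores the block. Each block is visited $O(\log N)$ times per visit to its parent.

A successful test yields *links*: pairs of vertices joined by known paths. We maintain vertex heights that minimize a convex penalty for links pointing downhill, and we always test a level cut of the heights. We prove that after $\tilde O(A)$ tests, the links contain an $s$-$t$ flow of value $F$. Finally, explored vertices have their weights increased, which ensures that each vertex is explored only $\tilde O(1)$ times.

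### 3.2 Removing Cycles

In this subsection, all nonzero capacities are integers between $B$ and $N^{O(1)}$. We first find clusters inside which flow can be rerouted freely.

**Lemma 2 (Clustering).** Let $G$ be a connected ordered network, and let $E'$ be an arc set with $c(E')>c(E)/\sqrt A$. Let $\pi(v)$ be the capacity of the arcs of $E'$ at $v$. With energy $\mathrm{poly}(\beta)\,Q(O(n))$, one can compute w.h.p. a partition into connected clusters, a rank for each cluster, and a set of *good* vertices, with these properties.

(a) Adjacent clusters have different ranks. Let $E''$ consist of the arcs leading to a lower rank and the arcs of $E'$ with an end that is not good. Then $c(E'')\le c(E')/\beta$.

(b) Let $1\le\lambda\le N^{O(1)}$. Let $a,b\le\lambda\pi$ be integer vectors supported on good vertices, with $a(C)=b(C)$ for every cluster $C$. With energy $\mathrm{poly}(B)$, one can find w.h.p. an integer flow that routes all of $a$ to $b$ with congestion $\lambda\,\mathrm{poly}(\beta)$.

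*Proof.* Let $\Pi=\pi(V)=2c(E')$.

*Saturation.* Given supplies and demands bounded by $\pi$, delete the arcs between current clusters. Apply Lemma 1 repeatedly to the unrouted amounts, with $F=\Pi/\beta^6$. This is allowed because $c(E)\le\sqrt A\,\Pi\le AF$. Each route carries at least $\Pi/\beta^7$, so a cut appears after at most $\beta^7$ routes. We obtain a route of congestion $\beta^7$ inside the clusters, and a cut $X$ of value at most $\Pi/\beta^5$ with respect to the unrouted amounts.

*The game.* Start with one cluster of rank $0$ and proceed in epochs. Clusters with $\pi(C)=0$ are finished. In an epoch, all unfinished clusters play $\Theta(\log^2N)$ steps simultaneously. Cluster $C$ has a stochastic matrix $M$ on the support of $\pi$, initially the identity. A step is as follows.

1. Compute $z=Mr$ for a vector $r$ of random signs.
2. Write $\pi=a+b$ on $C$ with $a(C)=b(C)$, where $a$ lies at or below a weighted median of $z$ and $b$ lies at or above it.
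3. Saturate from $a$ to $b$, and then from $b$ to $a$. Complete each route with *fake* pairs, given by the product coupling of its unrouted supply and demand in $C$. Together these form a measure $\Gamma$ on pairs with both marginals equal to $\pi$.
4. Replace $M$ by $PM$, where $P(u,v)=\tfrac12\big(\mathbf 1[u=v]+\Gamma(u,v)/\pi(u)\big)$.

The matrix $M$ is implicit. Each factor is applied to vectors using Facts 2.1 and 2.3.

Let $\nu=\pi/\pi(C)$, and consider the potential $\sum_u\pi(u)\|M_u-\nu\|^2$, where $M_u$ is row $u$. By convexity, a step decreases it by at least $\frac14\sum\Gamma(u,v)\|M_u-M_v\|^2$. W.h.p., $(z_u-z_v)^2=O(\log N)\|M_u-M_v\|^2$ for all pairs. Since $\Gamma$ joins opposite sides of the median,
$$\sum\Gamma(u,v)(z_u-z_v)^2\ge\sum_u\pi(u)\big(z_u-\langle\nu,r\rangle\big)^2.$$
The expectation of the right side is the potential. So each step removes an $\Omega(1/\log N)$ fraction of the potential in expectation. At the end of the epoch, $M(u,v)=(1\pm o(1))\nu(v)$ w.h.p.

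*Splitting.* Suppose that some cut $X$ found in the epoch leaves weight at least $\pi(C)/\beta^2$ on both sides of $C$. Then we replace $C$ by the connected components of $C\setminus X$ and of $C\cap X$. The former keep the rank of $C$, and the latter increase it by $|C\setminus X|$. If there is no such cut, $C$ is finished.

There are $O(\beta^2\log N)$ epochs. Descendants of a cluster of rank $r$ and size $k$ have ranks in $[r,r+k)$. Hence adjacent clusters have different ranks, and an arc to a lower rank leaves one of the cuts $X$. Such arcs have total capacity $\tilde O(\Pi/\beta^3)$.

Consider a saturation in the last epoch of a cluster $C$. Its unrouted supply and unrouted demand in $C$ are equal. If $\pi(C\cap X)$ is small, they are at most $\pi(C)/\beta^2$ plus the unrouted supply in $C\setminus X$. Otherwise, they are at most $\pi(C)/\beta^2$ plus the unrouted demand in $C\cap X$. So the fake mass in all last epochs is $\tilde O(\Pi/\beta^2)$.

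Call $v$ good if the walk defined by $M$ and its time reversal, both started at $v$, each take a fake step with probability at most $1/10$. Since $\pi$ is stationary, Markov's inequality bounds the weight of the other vertices by $\tilde O(\Pi/\beta^2)$. This proves (a).

*Routing.* Run the walk from $a$ and the reversed walk from $b$, discarding walks that take a fake step. By stationarity, both give routes of congestion $\lambda\,\mathrm{poly}(\beta)$.

In each cluster, the two resulting measures have mass at least $0.9\,a(C)$ and are bounded by $(1+o(1))a(C)\nu$. They therefore overlap in mass at least $a(C)/2$. Restrict both routes to the overlap and concatenate them. This gives a route from some $a'\le a$ to some $b'\le b$, of value at least $|a|/2$ and width $\tilde O(\beta^7A)$.

Place $a(v)$ tokens at each $v$, and send each along this route with probability $a'(v)/a(v)$. A vertex $v$ assigns arriving tokens at random to $b(v)$ slots and accepts one per slot. A slot is filled with probability at least $1-e^{-b'(v)/b(v)}$, so at least $|a|/4$ tokens are accepted in expectation. Trim the rejected tokens.

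The remaining supplies and demands are still balanced in every cluster, so $O(\log N)$ repetitions route everything. A token uses an arc at most $\tilde O(\beta^7A)\le B/\log^2N$ times, and nonzero capacities are at least $B$. A Chernoff bound gives the claimed congestion. ∎

We use these clusters to reduce the capacity of the extra arcs.

**Lemma 3.** Let $G$ be a connected ordered network with terminals $s,t$ and $c(E)>0$, and let $B\le U\le N^{O(1)}$ be an integer. With energy $\mathrm{poly}(\beta)\,Q(O(n))$, one can build w.h.p. an ordered virtual network $G'$ of width $O(1)$ such that:

- its extra arcs have total capacity at most $c(E)/\sqrt A$;
- $\mathrm{opt}(G')\ge\min\{\mathrm{opt}(G),U\}$;
- an integer flow in $G'$ of congestion $\lambda$, with $1\le\lambda\le N^{O(1)}$, can be converted with energy $\mathrm{poly}(B)$ into an integer flow in $G$ of the same value and congestion $\lambda\,\mathrm{poly}(\beta)$.

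*Proof.* Put $E_0=E$. While $c(E_i)>c(E)/\sqrt A$, apply Lemma 2 to $E_i$. This gives ranks $r_i$, weights $\pi_i$, and the next set $E_{i+1}$. The process stops at some $E_\ell$ with $\ell\le\delta^{-3}$.

*Copies.* For each vertex $v$ and each $x\in\{0,3\}^\ell$, create a copy $(v,x)$ with the lexicographic label
$$\big(r_{\ell-1}(v),x_{\ell-1},\dots,r_0(v),x_0,\mathrm{label}(v)\big).$$
Copy each arc outside $E_\ell$, with its capacity, between all pairs of copies for which the label increases. Join copies of the same vertex in increasing order with capacity $U$. Each arc $(u,v)\in E_\ell$ becomes one extra arc from $(u,3\cdots3)$ to $(v,0\cdots0)$. The terminals are $(s,0\cdots0)$ and $(t,3\cdots3)$.

*Hubs.* A *level-$i$ cell* is a maximal connected set on which $r_i,\dots,r_{\ell-1}$ are constant. It lies inside one level-$i$ cluster. For each such cell and each prefix $w=(x_{\ell-1},\dots,x_{i+1})$, add a *hub* made of two copies of a spanning tree of the cell.

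The first copy is directed toward its root, and the second away from its root. An arc leads from the first root to the second. All these arcs have capacity $U$. The two copies are labeled with $x_i=1$ and $x_i=2$, followed by their order along the tree.

For each good $v$ in the cell, add two arcs of capacity $\pi_i(v)$. One goes from $(v,w\,0\,3\cdots3)$ to the copy of $v$ in the first tree. The other goes from the copy of $v$ in the second tree to $(v,w\,3\,0\cdots0)$.

*Lifting flows.* We claim the following by induction on $i$. Consider a path from $u$ to $v$ that avoids $E_i\cup\dots\cup E_\ell$ and has constant ranks $r_i,\dots,r_{\ell-1}$. For any prefix $w=(x_{\ell-1},\dots,x_i)$, it lifts to a path from $(u,w\,0\cdots0)$ to $(v,w\,3\cdots3)$.

For $i=0$, the path consists of forward arcs and the claim is immediate. For the step from $i$ to $i+1$, the path avoids $E_{i+1}$, so $r_i$ never decreases along it. Split it into maximal pieces of constant $r_i$. The arcs between pieces have copies that increase the label. We lift each piece as follows.

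- If it has no arc of $E_i$, lift it with $x_i=0$ and then move to the last copy of its end vertex.
- Otherwise, lift the part before its first $E_i$-arc with $x_i=0$, and the part after its last $E_i$-arc with $x_i=3$. Join the two parts through the hub. The ends of both arcs are good, since neither arc is in $E_{i+1}$.

This proves the claim. Now decompose a feasible flow of value at most $U$ into simple paths, split them at the arcs of $E_\ell$, and lift the parts. Flow entering or leaving a level-$i$ hub at $v$ is charged to an arc of $E_i$ at $v$. So the lifted flow is feasible.

*Converting back.* Add up the flow on the $O(1)$ copies of each arc. At each level $i$, the amounts entering and leaving hubs are $O(\lambda)\pi_i$, and they are balanced in every cluster. Route them by Lemma 2(b). ∎

**Lemma 4.** Let $G$ be a connected network whose nonzero capacities are integers between $B$ and $N^{O(1)}$. With energy $\mathrm{poly}(\beta)\,Q(O(n))$, one can find w.h.p. an integer $s$-$t$ flow of value at least $\mathrm{opt}$ and congestion at most an integer $\alpha=N^{O(\delta^3)}$.

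*Proof.* Declare all arcs extra, and let $U$ be their total capacity. After $O(\delta^{-2})$ applications of Lemma 3 with this $U$, no extra arc remains. The result is a DAG of width $O(1)$ whose maximum flow is at least $\mathrm{opt}$.

Run Lemma 1 with $F=U,U/2,\dots$ until it returns a route. This route has value $\tilde\Omega(\mathrm{opt})$. If none appears before $F<1$, then $\mathrm{opt}<B$, so $\mathrm{opt}=0$.

Send a number of tokens equal to the value of the route, rounded up. By a Chernoff bound, they form an integer flow of congestion $O(1)$. Convert it back through all stages and multiply it by $\tilde O(1)$. The congestion is $\beta^{O(1/\delta^2)}=N^{O(\delta^3)}$. ∎

### 3.3 The Main Theorem

**Theorem 5.** Fix $\varepsilon>0$, and consider a directed network with integer capacities bounded by $n^{O(1)}$. With $O(n^\varepsilon)$ worst-case energy and polynomially many rounds, one can compute w.h.p. the maximum $s$-$t$ flow value, a minimum $s$-$t$ cut, and a feasible, possibly fractional, flow of value at least $\mathrm{opt}-1/n$.

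*Proof.* We complete the definition of $\mathsf{Solve}$.

*The flow.* Repeat the following $O(\alpha\log N)$ times. Replace each residual capacity $\rho$ by $B\lfloor\rho/(\alpha B)\rfloor$, apply Lemma 4, and augment. The augmenting flow is feasible. If the residual optimum is $\Delta$, that flow has value at least $\Delta/\alpha-Bm$. Hence the residual optimum falls to at most $2\alpha Bm\le N^3$.

*The cut.* Multiply the capacities by $N^6$ and compute such a flow again. Let $X$ be the set reachable from $s$ along arcs of residual capacity greater than $N^3$. Then $t\notin X$, and the scaled capacity of $X$ is at most $N^6\mathrm{opt}+O(N^5)$. Since the original capacities are integers, $X$ is a minimum cut.

To find $X$, give those arcs and the supply at $s$ huge capacities, and give every vertex demand $N^4$. In a flow within $N^3$ of the optimum, exactly the vertices of $X$ receive a positive amount. The scaled flow, divided by $N^6$, is the flow promised in the theorem.

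*Energy.* Lemmas 1 and 4 give, for $n>B$,
$$S(n)\le N^{O(\delta^3)}\,S(n/\sqrt A)+N^{O(\delta^2)}\,S(n/\sqrt B)+N^{O(\delta)}.$$
Lemma 1 rescales its input, so the data in all recursive calls are bounded by one fixed power of $N$. Choose $c$, independent of $\delta$, so that the two coefficients and the last term are at most $\frac13(\sqrt A)^{c\delta}$, $\frac13(\sqrt B)^{c\delta}$, and $\frac13N^{c\delta}$. Induction gives $S(n)\le(Nn)^{c\delta}$. This is $O(n^\varepsilon)$ at the top level when $\delta$ is small enough.

The recursion has constant depth, and each level has polynomially many steps. So the number of rounds is polynomial, and a union bound gives success w.h.p. ∎

## 4 Applications

**Corollary 6 (Bipartite Matching).** For every constant $\varepsilon>0$, a maximum matching of a bipartite network can be computed w.h.p. with $O(n^\varepsilon)$ energy and polynomially many rounds.

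*Proof.* Depths in a spanning tree give the bipartition. Consider the unit-capacity residual network of the current matching, with supplies at free left vertices and demands at free right vertices. Let $\Delta$ be its maximum flow value.

Multiply its capacities by $B$ and apply Lemma 4. This gives an integer flow of value at least $B\Delta$, with at most $\rho$ units on each arc, for a power of two $\rho<2\alpha B$. A left vertex has one entering arc and a right vertex has one leaving arc, counting supplies and demands as arcs. So at most $2\rho$ arcs carry flow at any vertex.

Pair up the arcs with odd flow at each vertex. They form trails, which make up a virtual network of width $O(\rho)$. Using Fact 2.1, orient each trail so that none leads from a demand to a supply. Push one unit along each trail, and halve the flow.

This halves the bound on arc loads and keeps at least half of the value. After $\log_2\rho$ such steps, we have a $0/1$ flow of value at least $\Delta/(2\alpha)$, and we augment the matching with it. After $O(\alpha\log N)$ augmentations, the matching is maximum. The total energy is $N^{O(\delta)}$. ∎

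Minimum vertex cover and maximum independent set need $\tilde\Omega(n^2)$ energy in general graphs [DPR26]. Bipartite graphs behave very differently.

**Corollary 7.** In a bipartite network with polynomially bounded nonnegative integer vertex weights, a minimum-weight vertex cover and a maximum-weight independent set can be computed w.h.p. with $O(n^\varepsilon)$ energy, for every constant $\varepsilon>0$.

*Proof.* Use the weights as supplies on the left and demands on the right, and give the left-to-right arcs huge capacities. For a minimum cut $X$, the left vertices outside $X$ and the right vertices inside $X$ form an optimal cover. Its complement is an optimal independent set. ∎

The next corollary does not need our framework.

**Corollary 8.** The global minimum cut value of an undirected network with polynomially bounded integer weights can be computed w.h.p. with polylogarithmic energy.

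*Proof.* Ghaffari and Zuzic [GZ22] compute it w.h.p. in polylogarithmically many rounds of the Minor-Aggregation model. Such a round contracts a set of edges, broadcasts an aggregate within each contracted component, and aggregates values from incident edges. Fact 2.1 simulates a round with polylogarithmic energy. ∎

## 5 Conclusion

We showed that bipartite matching and directed minimum $s$-$t$ cut admit no polynomial energy lower bound, whether by the framework of [DPR26] or by any other method. Together with Corollary 8, this addresses their question for minimum cut and for the bipartite case of matching.

Several questions remain. We do not know whether our bound extends to non-bipartite matching, or whether polylogarithmic energy suffices. It would also be useful to obtain integral maximum flows for arbitrary capacities, and to combine low energy with a nearly linear number of rounds.

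## Appendix A. Proof of Lemma 1 (Flow or Cut)

Rescale so that $F=N^6$, cap all capacities at $NF$, and round them down to integers. A cut of capacity $\tilde O(F)$ contains no capped arc, and undoing the rounding adds at most $m$ to its capacity. So it suffices to treat the modified network.

Sections A.1 and A.2 use only forward arcs. We assume throughout that all calls to $\mathsf{Solve}$ succeed.

### A.1 Local Exploration

Sort the vertices by label, breaking ties by ID. Cut this order into $B$ intervals of at most $\lceil n/B\rceil$ vertices. Make the intervals the leaves of a complete $\beta$-ary tree, which has constant height $\delta^{-4}$.

Fix a vertex set $V'$ with integer demands $b$. A *window* is the part of $V'$ below a tree node. For a window $W$ with supply $a$, write $\mathrm{val}(Z)=a(W\setminus Z)+c(Z,W\setminus Z)+b(Z)$.

**Lemma 9.** There is a procedure $\mathsf{Explore}(W,a)$ that returns sets $Z\subseteq Y\subseteq W$ and an integer flow $f$ in $W$ from $a$ to $b$, such that:

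1. $f$ has congestion $\tilde O(1)$, and every arc carrying flow has its tail in $Y$;
2. $\mathrm{val}(Z)+b(Y)\le\tilde O(|f|)+N^4$;
3. each vertex takes part in $\tilde O(1)$ calls to $\mathsf{Solve}$ on leaf windows. All other calls are on subsets of $Y$, and each vertex takes part in $\tilde O(\beta)$ of them. The remaining energy is $\mathrm{poly}(B)$.

*Proof.* On a leaf, $\mathsf{Solve}$ gives a minimum cut $Z$ and a flow $f$ with $|f|\ge\mathrm{val}(Z)-N^3$. Modify $f$ by a sweep in which each vertex absorbs as much as it can and forwards the rest within the old arc flows. The value is unchanged, and every vertex that forwards flow is saturated. Let $Y$ consist of $Z$ and these vertices. Then $\mathrm{val}(Z)+b(Y)\le3|f|+2N^3$.

Now let $W$ have children $W_1,\dots,W_\beta$. Denote the output of a recursive call by $(Z',Y',f')$ and its cut value by $\mathrm{val}'$. We maintain three objects, all initially empty:

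- the union $R$ of the sets $Z'$ from finished children;
- a demand vector $x$ on $R$;
- a minimum cut $X\subseteq R$ of the instance $(G[R],a,x)$.

Let $2^L$ bound the capacities, with $L=O(\log N)$. Process each child $W_i$ in order:

1. Call $\mathsf{Explore}$ on $W_i$ with the supply $a$ restricted to $W_i$.
2. For $k=0,\dots,L$, do the following.
   - Each arc $e$ from $X$ to a vertex of $W_i$ lying in no set $Z'$ so far *requests* $\min\{2^k,c(e)\}$. Add the requests to $x$ at their tails.
   - Compute a minimum cut of $(G[R],a,x)$, and replace $X$ by its intersection with this cut.
   - A request is *granted* if its tail is still in $X$. Call $\mathsf{Explore}$ on $W_i$, with the granted amounts as supplies at the heads.
3. Add all sets $Z'$ returned on $W_i$ to both $R$ and $X$.

Return $Z=X$, and let $Y$ be the union of all sets $Y'$.

*$X$ remains a minimum cut.* Suppose demands increase, and let $X'$ be a minimum cut for the new demands. Before the increase, $X\cup X'$ had value at least that of $X$. This remains true after the increase, because $X\cup X'$ contains $X$. By submodularity, $X\cap X'$ then has value at most that of $X'$. In step 3, the new vertices have no demand and no arcs to earlier vertices, so neither the optimum nor the value of $X$ changes.

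*The flow.* We show by induction that all granted amounts can be delivered to their tails simultaneously in $G[R]$. Take a flow delivering the earlier grants, and augment it to a maximum flow for $x$. Augmenting paths never decrease the amount delivered to a vertex. A maximum flow saturates all demands inside the minimum cut $X$, and these include the new grants.

Suppose the recursive flows have congestion $K$. They draw at most $K$ times the granted amounts. One more call to $\mathsf{Solve}$ on $R$, with capacities and supplies multiplied by $K$, feeds them up to a deficit of $N^3$. Join these flows along the requesting arcs and trim the deficit. The result $f$ has congestion $O(LK)$ and value at least $\sum|f'|-N^3$. Its arcs have their tails in $Y$.

*The cut.* An arc that makes a request in round $k+1$ was granted at least half as much in round $k$, and its head was outside that round's $Z'$. This grant is counted in that call's $\mathrm{val}'$. Requests in round $0$ total at most $m$. Hence $|x|\le m+2\sum\mathrm{val}'$.

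Since $X$ is a minimum cut on $R$, we have $a(R\setminus X)+c(X,R\setminus X)\le|x|$. Each remaining part of $\mathrm{val}(X)$ is counted in a separate term of $\sum\mathrm{val}'$:

- Supply outside $R$ is counted by a call in step 1.
- An arc from $X$ to a vertex outside $R$ in the same child leaves some $Z'$.
- An arc from $X$ to a vertex outside $R$ in a later child was granted its full capacity in round $L$. This is supply outside that call's $Z'$.
- Finally, $b(X)\le\sum b(Z')$.

Therefore
$$\mathrm{val}(Z)+b(Y)\le m+3\sum\big(\mathrm{val}'+b(Y')\big).$$

Each level multiplies the congestion and the number of visits to a window by $O(\log N)$, and the factor in (2) by $3$. The height is constant. There are $\tilde O(B)$ calls, each contributing an error of $\tilde O(N^3)$. A visit to an inner window makes $O(\beta L)$ calls to $\mathsf{Solve}$ on subsets of $Y$. This proves (1)–(3). ∎

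**Lemma 10.** Let $a$ be an integer supply on $V'$ with $|a|\le4F$. Using $\tilde O(1)$ calls to $\mathsf{Explore}$, one can find sets $Z\subseteq Y$ with $c(Z,V'\setminus Z)+b(Y)=\tilde O(F)$, and an integer flow of congestion $\tilde O(1)$ whose arcs have their tails in $Y$. The flow takes at most $a(v)$ from each $v$, and it takes all but $F/4$ of the supply outside $Z$.

*Proof.* Call $\mathsf{Explore}(V',a)$. Since $|f|=\tilde O(F)$, also $\mathrm{val}(Z)+b(Y)=\tilde O(F)$. Trim $f$ so that it takes at most $a(v)$ from each $v$. It retains value $\tilde\Omega(|f|)$. Remove from $a$ the amounts taken and all supply in $Z$.

Suppose $|a|>F/4$. If $\mathrm{val}(Z)\le|a|/2$, the remaining supply halves. Otherwise $|f|=\tilde\Omega(|a|)$ by Lemma 9, and the supply shrinks by a factor $1-\tilde\Omega(1)$. Repeat $\tilde O(1)$ times, and take the unions of the sets and the sum of the flows. ∎

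### A.2 Testing a Cut

**Lemma 11.** Let $d\ge AF/n$ be integer vertex weights with $d(s),d(t)\ge AF$. Let $X_0$ be an $s$-$t$ cut, and let $I$ be a set with $d(I)=\tilde O(F)$. Using $\tilde O(1)$ calls to $\mathsf{Explore}$, one can find a set $Y$ with $d(Y)=\tilde O(F)$, containing all explored sets, and one of the following.

(a) An $s$-$t$ cut that differs from $X_0$ only on $Y$ and has forward capacity $\tilde O(F)$.

(b) An integer flow of value $F$ from $X_0\setminus I$ to $V\setminus(X_0\cup I)$. It has congestion $K_1=\tilde O(1)$ with respect to $c$ and to $d$ as supplies and demands, where $K_1$ does not depend on $I$. An arc with no end in $Y$ carries flow only if it leaves $X_0$. Each such arc carries at most its capacity, and together they carry at most $F$.

*Proof.* Start with $X=X_0$. Let $b$ equal $d$, except that $b=0$ on $I$ and on vertices that have changed sides. Let $C$ be the set of arcs leaving $X$. If $c(C)\le K'F$, for a sufficiently large $K'=\tilde O(1)$, return $X$.

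Otherwise, give each $e\in C$ the amount $\lfloor4Fc(e)/c(C)\rfloor\le c(e)$. Apply Lemma 10 in $V\setminus X$, with these amounts as supplies at the heads. Apply it also in $X$, with arcs and order reversed and the amounts at the tails.

Suppose one of the two sets $Z$ contains supply at least $F$. Move that set to the other side. This removes at least a quarter of the capacity of $C$ and adds $\tilde O(F)$. So $c(C)$ shrinks by a factor $7/8$, and this case occurs $O(\log N)$ times.

Otherwise, each of the two flows takes all but $5F/4$ of the amounts. They have at least $4F-m-5F/2\ge F$ in common on the arcs of $C$. Trim them to a common part of value $F$ and join them. The result starts and ends at vertices with $b>0$, which are outside $I$ and have not changed sides.

Let $Y$ be the union of the explored sets. A vertex of $Y\setminus I$ had $b=d$ when it was first explored, so $d(Y)\le d(I)+\tilde O(F)$. In particular, $s,t\notin Y$. An arc with no end in $Y$ can be used only as a member of the last set $C$, which gives the final assertions of (b). ∎

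Note that $|Y|=\tilde O(n/A)$, because every weight is at least $AF/n$.

### A.3 An Entropy Bound

**Lemma 12.** Let $w$ be positive weights on $n$ vertices. Let $M_1,\dots,M_T$ be measures on unordered pairs, each having mass at most $w(v)$ at every vertex $v$. Suppose that $|z_i(u)-z_i(v)|\ge1$ on the support of $M_i$, and put
$$\mathcal D_i=\sum_{k<i}\sum_{uv}M_k(uv)\big(z_i(u)-z_i(v)\big)^2.$$
Then $\sum_i|M_i|\le\frac1{16}\sum_i\mathcal D_i+O(|w|\log n)$.

*Proof.* Let $\eta=2^{-10}$. Define a Markov chain $\xi_0,\xi_1,\dots$ with $\xi_0\sim w/|w|$. Step $k$ moves from $u$ to $v$ with probability $\eta M_k(uv)/w(u)$ and otherwise stays. Its transition operator is $\mathrm{Id}-\mathcal L_k$. In the $w$-weighted inner product, $\mathcal L_k$ is self-adjoint and $0\preceq\mathcal L_k\preceq\mathrm{Id}$.

Fix $i$. Put $\zeta_0=z=z_i$ and $\zeta_k=(\mathrm{Id}-\mathcal L_k)\zeta_{k-1}$, and let $\Delta=\langle z,z-\zeta_{i-1}\rangle$. Then
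$$\sum_{k<i}\langle\zeta_{k-1},\mathcal L_k\zeta_{k-1}\rangle\le\|z\|^2-\|\zeta_{i-1}\|^2\le2\Delta.$$
Since $\Delta=\sum_{k<i}\langle z,\mathcal L_k\zeta_{k-1}\rangle$, Cauchy–Schwarz gives $\Delta\le\sqrt{\eta\mathcal D_i}\sqrt{2\Delta}$. Hence
$$|w|\cdot\mathbf E\big(z(\xi_0)-z(\xi_{i-1})\big)^2=2\Delta\le4\eta\mathcal D_i.$$

Let $\mu_v$ be the law of $\xi_0$ given $\xi_{i-1}=v$. Call $v$ *bad* if, under $\mu_v$, the event $|z(\xi_0)-z(v)|\ge\frac12$ has probability at least $\frac14$. The bad vertices have weight at most $64\eta\mathcal D_i=\mathcal D_i/16$. This also bounds the $M_i$-mass touching them.

For any other pair $uv$ in the support of $M_i$, the laws $\mu_u$ and $\mu_v$ have total variation distance at least $\frac12$. Let $\mu'_v$ be the law of $\xi_0$ given $\xi_i=v$. One of $\mu_u,\mu_v$ is at distance at least $\frac14$ from $\mu'_v$. By the Markov property,
$$\mathbf H[\xi_0\mid\xi_i]-\mathbf H[\xi_0\mid\xi_{i-1}]=\mathbf E\,\mathrm{KL}\big(\mu_{\xi_{i-1}}\,\|\,\mu'_{\xi_i}\big).$$
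The transition $u\to v$ has probability $\eta M_i(uv)/|w|$. The transition $v\to v$ has probability at least $\sum_u\eta M_i(uv)/|w|$. By Pinsker's inequality, the entropy therefore grows by $\Omega(1/|w|)$ times the mass of these pairs. The total growth is at most $\log n$, and the lemma follows. ∎

### A.4 Choosing the Cuts

Put $\Lambda=4A$ and $T=\Theta(K_1A\log^2N)$, with a sufficiently large constant. The algorithm runs for at most $T$ iterations and maintains the following.

- **Weights.** Initially, $d(v)$ is $\lceil AF/n\rceil$ plus the capacity of the extra arcs at $v$. The terminals receive $AF$ more.
- **Penalties.** Initially, $p(e)=c(e)$ on extra arcs and $p(e)=0$ on forward arcs. An arc is *spent* if $p(e)\ge c(e)$.
- **Heights.** The vector $y$ lies in the box $[0,\Lambda]^V$, with $y(s)=\Lambda$ and $y(t)=0$. The *slack* of an ordered pair $e=(u,v)$ is $\sigma_e(y)=y(v)-y(u)$.
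- **Links.** Iteration $i$ produces a flow. Its walks define a measure $P_i$ of total mass $F$ on pairs (start, end), which we call links.

We use two convex, continuously differentiable functions:
$$q(z)=\begin{cases}0&z\ge1,\\(1-z)^2&-2\le z\le1,\\-6z-3&z\le-2,\end{cases}\qquad h(z)=\begin{cases}0&z\ge0,\\3z^2&-1\le z\le0,\\-6z-3&z\le-1.\end{cases}$$
Each link $e$ has a scale $\kappa_e\ge1$. A *live* link has loss $q(\sigma_e/\kappa_e)$. A *retired* link has loss $0$ or $h(\sigma_e/\kappa_e)$.

Let $\Phi_i(y)$ be $\sum_ep(e)h(\sigma_e(y))$ plus the mass-weighted sum of all link losses after iteration $i$. Call $y$ *stationary* for $\Phi$ if $\langle\nabla\Phi(y),y'-y\rangle\ge-F/8$ for every $y'$ in the box. We start from a stationary point $y_0$ of $\Phi_0$.

**Iteration $i$.**

1. If $\sum_ep(e)h(\sigma_e(y_{i-1}))>2TF$, stop.
2. For $\theta\in\{2,6,\dots,\Lambda-2\}$, let $X_0=\{v:y_{i-1}(v)>\theta\}$ and $I=\{v:|y_{i-1}(v)-\theta|<2\}$. Choose $\theta$ to minimize $d(I)+p(X_0,V\setminus X_0)$.
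3. Apply Lemma 11, ignoring the spent arcs that leave $X_0$. If it returns a cut, output that cut. Otherwise, its flow defines $P_i$.
4. For each arc with no end in $Y$, add its flow to $p(e)$. Multiply the weights in $Y$ by $1+A/(K_2T)$ and round up. Here $K_2F=\tilde O(F)$ is the bound on $d(Y)$ from Lemma 11.
5. Give the new links the temporary convex loss $\psi(\sigma)$, where $\psi'(\sigma)=q'(\sigma)$ for $\sigma\le\frac12$ and $\psi'(\sigma)=-1/(2\sigma)$ otherwise. Compute a stationary point $y_i$ of the resulting total function.
6. Make each new link live, with $\kappa_e=\max\{1,2\sigma_e(y_i)\}$. Then retire every live link with $\sigma_e(y_i)\ge\kappa_e$, giving it loss $0$. Also retire every live link with $\sigma_e(y_i)\le-2\kappa_e$, giving it loss $h(\sigma_e/\kappa_e)$.

Step 6 preserves all derivatives at $y_i$, so $y_i$ is stationary for $\Phi_i$. It also preserves the values of the old losses at $y_i$. Every new link ends with loss at least $\frac14$ there.

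**The tests are valid.** Each iteration adds at most $AF/T+n$ to the total weight and at most $F$ to the total penalty. Thus $d(V)=O(AF)$ and $|p|\le(A+T)F$.

An arc leaves at most $1+\frac14\max\{0,-\sigma_e\}\le2+h(\sigma_e)$ of the $A$ candidate cuts. The candidate sets $I$ are disjoint. By step 1, the minimum in step 2 is therefore $O(TF/A)=\tilde O(F)$, as Lemma 11 requires.

Suppose a cut is output. The ignored arcs and the extra arcs leaving $X_0$ are all spent, so their capacity is at most $p(X_0,V\setminus X_0)$. Any other extra arc leaving the output cut has an end in $Y$, and such arcs have capacity at most $d(Y)$. So the cut has capacity $\tilde O(F)$ in $G$.

**Congestion.** Weights start at $AF/n$ or more, and a vertex of weight above $K_2F$ is never explored. Hence each vertex belongs to $Y$ in only $O((K_2T/A)\log N)=\tilde O(1)$ iterations.

Flow on an arc with no end in $Y$ is recorded in $p$. Such an arc is used only while it is unspent, so $p\le2c$. Consequently, all the flows together with $p$ have congestion $\tilde O(1)$.

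Let $H$ be the network of all links, with their masses as capacities, together with every arc $e$ at capacity $p(e)$.

**Lemma 13.** If no cut is output, then the minimum $s$-$t$ cut of $H$ has capacity $c^*\ge F$.

*Proof.* Let $y^*$ equal $\Lambda$ on the source side of a minimum cut of $H$ and $0$ elsewhere. Let $\mu$ be the mass of live links when the algorithm ends.

A pair that does not leave the cut has nonnegative slack at $y^*$. Its loss is at most $1$ if it is live, and $0$ otherwise. Leaving the cut adds at most $6\Lambda$ to the loss. By stationarity and convexity, the final function and heights satisfy
$$\Phi(y)\le\Phi(y^*)+F/8\le\mu+6\Lambda c^*+F/8.\tag{1}$$
If the algorithm stopped in step 1, then $\Phi(y)>2TF$ and $\mu\le TF$. So (1) gives $c^*\ge F$.

Suppose instead that it completed $T$ iterations. Call a link a *survivor* if it is live at the end. Let $\mathcal E_i$ be the mass-weighted sum of
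$$\big(\sigma_e(y_i)-\sigma_e(y_{i-1})\big)^2/\kappa_e^2$$
over the survivors created before iteration $i$. For these links, both slacks lie in the range where $q$ is quadratic. All other terms of $\Phi_{i-1}$ are convex. Stationarity of $y_{i-1}$ therefore gives
$$\Phi_i(y_i)\ge\Phi_{i-1}(y_i)+F/4\ge\Phi_{i-1}(y_{i-1})+\mathcal E_i+F/8.$$
Summing over $i$,
$$\Phi_T(y_T)\ge TF/8+\sum_i\mathcal E_i.\tag{2}$$

A survivor created in iteration $i$ has $\sigma_e(y_{i-1})\le-4$, because its ends lie on opposite sides of $I$. It also has $\sigma_e(y_i)>-2\kappa_e$. By the choice of $\kappa_e$, its slack increased by at least $\kappa_e/2$ in that iteration.

Divide the survivors into $O(\log N)$ classes according to $2^j\le\kappa_e<2^{j+1}$. Apply Lemma 12 to class $j$, with $M_i$ the part created in iteration $i$, with $z_i=2^{1-j}(y_i-y_{i-1})$, and with $w$ equal to $K_1$ times the final weights. Then $\mathcal D_i$ is at most $16$ times the contribution of class $j$ to $\mathcal E_i$. Summing over the classes,
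$$\mu\le\sum_i\mathcal E_i+O(K_1AF\log^2N).\tag{3}$$
By the choice of $T$, inequalities (1)–(3) give $6\Lambda c^*\ge TF/16$. Hence $c^*\ge F$. ∎

### A.5 Implementation and Extraction of the Flow

**Stationary points.** Let $\omega(v)$ be the total mass of links and penalties at $v$, so that $|\omega|=O(TF)$. Every loss has a derivative that is bounded by $6$ and is $6$-Lipschitz.

The loss of a link is determined by its iteration number and the height histories of its two ends. By Fact 2.3(2), a vertex can sample $\mathrm{poly}(A)$ partners from each $P_i$ and receive their histories and current values. By Hoeffding's inequality, it thereby estimates its partial derivative within $\omega(v)/\mathrm{poly}(A)$, for any desired polynomial.

By Fact 2.4, the average of $\mathrm{poly}(A)$ gradient iterates is then a point $y$ whose value is within $\xi=F/\mathrm{poly}(A)$ of the minimum. For any $y'$ in the box and $0<\tau\le1$, smoothness gives
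$$-\xi\le\tau\langle\nabla\Phi(y),y'-y\rangle+O(\tau^2\Lambda^2TF).$$
Take $\tau=1/\mathrm{poly}(A)$ so that the last term is at most $\tau F/16$, and take $\xi\le\tau F/16$. Then $y$ is stationary.

**A flow across every cut.** Suppose no cut is output. Let $M=O(TF)$ be the total capacity of $H$, and let $J_0=\lceil4M/F\rceil$. We run Fact 2.4 on vectors $y\in[0,1]^V$ with $y(s)=1$ and $y(t)=0$.

At iterate $y_j$, let $g_j$ saturate exactly those pairs $(u,v)$ of $H$ with $\lfloor J_0y_j(u)\rfloor>\lfloor J_0y_j(v)\rfloor$. Use the gradient of the linear function
$$\ell_j(y)=\sum_{(u,v)}g_j(u,v)\big(y(u)-y(v)\big).$$
Fact 2.3(1), applied to each $P_i$ and each rounded level, realizes $g_j$ on the arcs of $G$. The gradient is the net outflow at each vertex.

Every level cut of $y_j$ has capacity at least $F$ in $H$, so $\ell_j(y_j)\ge F-M/J_0\ge3F/4$. After $\mathrm{poly}(A)$ steps, the average of the $\ell_j$ is at least $F/2$ at every point $y$.

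Thus the average $g$ of the $g_j$, viewed in $G$, sends a net amount of at least $F/2$ across every $s$-$t$ cut. It has congestion $\tilde O(1)$ and places at most $c(E)\le AF$ on the extra arcs. It need not satisfy flow conservation.

**The route.** Start a random walk at $s$, with mass equal to the net outflow of $s$. At $v$, follow arc $e$ with probability $g(e)/\max\{\mathrm{in}(v),\mathrm{out}(v)\}$, and otherwise stop. The expected load on each arc is at most $g(e)$, and the mass stopping at $v$ is at most its net inflow.

Consider the cut consisting of $s$ and all vertices other than $t$ with positive net inflow. Its net flow is at least $F/2$, so walks of mass at least $F/2$ stop at $t$. By Markov's inequality, walks of mass at most $F/4$ use more than $4A$ extra arcs.

Take $4A+1$ copies of the forward DAG, with each extra arc leading to the next copy. One sweep computes the walk in this DAG. Keep the walks that end at $t$, and divide by the congestion. This is a feasible route of value $\tilde\Omega(F)$ and width $O(A)$.

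**Energy.** There are $\tilde O(A)$ calls to $\mathsf{Explore}$. Their leaf calls cost each vertex $\tilde O(A)\,S(\lceil n/B\rceil)$.

All other calls to $\mathsf{Solve}$ are on subsets of the sets $Y$, which have $\tilde O(n/A)$ vertices. A vertex lies in $Y$ in $\tilde O(1)$ iterations, and it takes part in $\tilde O(\beta)$ such calls in each. It sleeps through the other such calls.

Everything else consists of $\mathrm{poly}(B)$ sweeps, aggregations, and exchanges between neighbors. The total energy is $Q(n)$, which completes the proof of Lemma 1. ∎
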